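\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\fL}{\mathfrak L_\gamma}
\newcommand{\Ropt}{\mathcal R_{\mathrm{opt}}}
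\newcommand{\Rsp}{\mathcal R_{\mathrm{split}}}
\newcommand{\RE}{\mathcal R_{\mathcal E}}
\newcommand{\vv}{\mathsf v}
\newcommand{\dOm}{\partial\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of Operator Splitting for Elliptic PDEs\\ with Noisy Interior and Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator-split posterior learns the source and the boundary values of a Dirichlet problem by regression, and uses the differential operator only when its draws are passed to a solver. We ask whether this costs accuracy in the solution. For divergence-form operators with $\gamma$-H\"older coefficients, $0<\gamma\le1$, we determine the minimax $L^2$ risk of the solution up to constants, both for arbitrary estimators and for split procedures. The two risks agree for all pairs of sample sizes exactly when $d=2$, when $d\in\{3,4\}$ and $\gamma\ge1/2$, or when $d\ge5$ and $\gamma=1$. Otherwise every split procedure loses a power of the sample size. We also find the exact trade-off between the solution error and the physics-informed loss. If $\gamma<(d-1)/2$, there is a fixed problem on which the operator-split neural-network posterior misses the root-$n$ rate even for the mean value of the solution. Finally, for sufficiently smooth data, one operator-dependent Gaussian term in each prior gives a posterior that is rate-optimal in both losses.
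\end{abstract}
\noindent\textbf{Keywords:} elliptic PDEs; operator splitting; minimax rates; posterior contraction; H\"older coefficients.

\section{Introduction}

Steady heat conduction, diffusion and flow in porous media are described by the Dirichlet problem
\begin{equation}\label{eq:pde}
\cL u:=-\dv(A\nabla u)+Vu=f\quad\text{in }\Omega\subset\R^d,\qquad u=g\quad\text{on }\dOm .
\end{equation}
When $f$ and $g$ are known only through $n_\Omega$ and $n_\partial$ noisy point values, computing $u$ is a statistical problem. Zhao and Lu \cite{ZL} treat it with a neural-network prior on $u$. Oguadimma \cite{O} puts independent Bayesian neural-network (BNN) priors on $f$ and $g$ and solves \eqref{eq:pde} for each posterior draw. This operator-split posterior is shown in \cite{O} to be nearly minimax in the physics-informed loss.

The regression step of that construction never sees $\cL$, so one set of draws can be reused for every medium. The physics-informed loss of a draw does not depend on $\cL$ either, and therefore cannot reveal whether anything has been lost. We measure the error in the solution and ask: \emph{does it cost anything to learn the data before looking at the operator?}

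The answer depends on the regularity of $A$. Every H\"older medium damps boundary noise by half a derivative. However, the oscillations of $g$ that a regression fit leaves unresolved can resonate with oscillations of $A$, and then the bias is damped by only $\gamma$ derivatives. An estimator that knows $A$ can correct for the resonance. We prove that an estimator that does not know $A$ cannot do better than to undersmooth.

\subsection{Summary of Contributions}

For $n\ge2$ and $t>0$, let
\[
\rho_k(n,t)=n^{-2t/(2t+k)}\ \ (k>0),\qquad \rho_0(n,t)=n^{-1}\log n,\qquad \rho_k(n,t)=n^{-1}\ \ (k<0).
\]
Suppose that $f\in C^\alpha$, $g\in C^\beta$ and $A\in C^\gamma$. The data classes of \cite{O,ZL} have $\alpha=\beta-2$.
\begin{enumerate}[leftmargin=*]
\item We show that the minimax squared $L^2(\Omega)$ risks of arbitrary estimators and of split procedures are
\begin{align}
\Ropt&\asymp\rho_{d-4}(n_\Omega,\alpha+2)+\rho_{d-2}\bigl(n_\partial,\beta+\tfrac12\bigr),\label{eq:opt}\\
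\Rsp&\asymp\rho_{d-4}(n_\Omega,\alpha+1+\gamma)+\rho_{d-2}\bigl(n_\partial,\beta+\min\{\gamma,\tfrac12\}\bigr)\label{eq:split}
\end{align}
(Theorem~\ref{thm:main}). The lower bound in \eqref{eq:split} covers nonlinear and randomized procedures, and hence every prior chosen without reference to $\cL$.
\item We determine the best solution error of a split procedure whose physics-informed risk is prescribed (Theorem~\ref{thm:trade}).
\item We prove a lower bound for one fixed operator and one fixed truth. It applies to the BNN posterior of \cite{O} (Theorem~\ref{thm:fixed}).
\item For $\alpha\ge\min\{2,d/2\}$ and $\beta\ge1/2$, we construct Gaussian product posteriors attaining \eqref{eq:split} and \eqref{eq:opt}. The second is also optimal in the physics-informed loss, with no extra logarithms (Theorem~\ref{thm:post}).
\item We show that for $d=2,3$ the solution requires more boundary than interior observations, which reverses the sampling condition for the physics-informed loss (Corollary~\ref{cor:budget}).
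\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:constr} contains the elliptic estimates, the resonant media and the priors. The main results are proved in Section~\ref{sec:main} and compared in low dimensions in Section~\ref{sec:table}. Section~\ref{sec:concl} states their limitations.

\subsection{Related work}\label{sec:related}

\paragraph{Rates for elliptic problems with sampled data.}
Lu et al.\ \cite{Lu} obtain minimax rates for homogeneous boundary conditions. For noisy boundary values, \cite{ZL} proves a two-sample lower bound in the physics-informed loss, and \cite{O} matches it up to logarithms. Both papers deduce $L^2(\Omega)$ bounds from a stability estimate, at the rate of that loss. The rates \eqref{eq:opt} and \eqref{eq:split} are polynomially faster. Bonito et al.\ \cite{BDPS} find optimal $H^1$ recovery rates from noiseless samples, a setting in which it is optimal to recover $f$ and $g$ first. Doum\`eche \cite{D} finds minimax rates when the solution itself is observed. We know of no earlier comparison of split and unrestricted procedures for \eqref{eq:pde}.

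\paragraph{Plug-in estimation.}
The closest statistical antecedent is the work of Bickel and Ritov \cite{BR}. They show that a rate-optimal function estimator cannot be efficient for a very large class of linear functionals at once. Theorems~\ref{thm:trade} and~\ref{thm:fixed} are quantitative results of this kind for elliptic solution maps. The gap between \eqref{eq:opt} and \eqref{eq:split} goes further, since it requires no optimality for $f$ or $g$. Undersmoothing for plug-in estimation is classical \cite{GM}, and general bias--variance lower bounds are given in \cite{DS}. Our Lemma~\ref{lem:info} uses a change of measure similar to that of \cite{RZ}.

\paragraph{Elliptic kernels.}
Pointwise bounds for Green and Poisson kernels are classical \cite{GW}. The possibility of shaping elliptic measure through oscillating coefficients goes back to \cite{CFK,MM}. Lemma~\ref{lem:medium} is an exact version of that idea for small H\"older perturbations. Splitting a weakly singular kernel and sampling its far part is familiar from Monte Carlo methods \cite{H}.

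\paragraph{Priors adapted to the target.}
Priors generated by white-noise forcing appear in numerical homogenization \cite{Ow}. Ray and van der Vaart \cite{RV} remove the bias for one functional by adding one Gaussian direction to a prior. Our second prior combines these ideas. Its analysis uses the standard decomposition for random-design ridge regression \cite{HKZ}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The set $\Omega\subset\R^d$, $d\ge2$, is a bounded connected smooth domain with outward normal $\nu$, and $\delta(x)=\operatorname{dist}(x,\dOm)$. For integer $t$, the space $C^t$ consists of functions whose derivatives of order $t-1$ are Lipschitz. An unlabelled $\norm\cdot$ is an $L^2$ norm or an operator norm. We fix $\alpha,\beta,K,\lambda>0$, $\Lambda\ge2$ and $\gamma\in(0,1]$, and put $\gamma_*=\gamma\wedge\frac12$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on these parameters, on $\Omega$, and on the weight $\omega$ of Section~\ref{sec:media}. They do not depend on the operator, the truth or the sample sizes.

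\subsection{Elliptic Operators and Observations}
Let $\fL$ be the class of operators \eqref{eq:pde} with $A$ symmetric and
\[
\Lambda^{-1}I\preceq A\preceq\Lambda I,\qquad \norm{A(x)-A(y)}\le\Lambda|x-y|^\gamma,\qquad 0\le V\le\Lambda .
\]
Let $\cH=\{(f,g):\norm f_{C^\alpha(\overline\Omega)}+\norm g_{C^\beta(\dOm)}\le K\}$. For $n_\Omega,n_\partial\ge2$ we observe
\[
\bigl(X_i,\,f(X_i)+\varepsilon_i\bigr)_{i\le n_\Omega},\qquad \bigl(Y_j,\,g(Y_j)+\varepsilon_j'\bigr)_{j\le n_\partial}.
\]
The $X_i$ are uniform on $\Omega$, the $Y_j$ are uniform on $\dOm$, the errors are standard normal, and all these variables are independent.

The solution with source $F$ and boundary values $G$ is $\cS^\cL(F,G)=\cS_0F+\cS_1G$, and $u^*=\cS^\cL(f,g)$. Section~\ref{sec:solop} shows that $\cS^\cL$ extends to a bounded map $L^2(\Omega)\times L^2(\dOm)\to L^2(\Omega)$. As in \cite{O}, the physics-informed loss of $\cS^\cL(F,G)$ is
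\[
\cE(F,G)=\norm{F-f}_{L^2(\Omega)}^2+\lambda\norm{G-g}_{L^2(\dOm)}^2 .
\]

\subsection{Split Procedures}
\begin{definition}
A \emph{split procedure} is a Markov kernel from the observations to pairs $(F,G)\in L^2(\Omega)\times L^2(\dOm)$ that does not depend on $\cL$. Each component may use both samples, the domain and all the fixed parameters. We set
\[
\Ropt=\sup_{\cL\in\fL}\,\inf_{\hat u}\,\sup_{\cH}\E\norm{\hat u-u^*}^2,\qquad
\Rsp=\inf_{(F,G)}\,\sup_{\cL\in\fL}\,\sup_{\cH}\E\norm{\cS^\cL(F,G)-u^*}^2,
\]
where $\hat u$ ranges over all estimators and $(F,G)$ over all split procedures.
\end{definition}
A draw from the posterior of \cite{O} is a split procedure, and so is its mean. The symbols $\PP$ and $\E$ include the randomness of the draw. Thus a posterior contracts at rate $\epsilon_n$ exactly when the error of a draw is $O_\PP(\epsilon_n)$.

We treat the two samples together, as two \emph{channels}. Each consists of observations $y_i=h(Z_i)+\varepsilon_i$, $i\le n$, of a function $h\in C^s$ on a set $Z$ of dimension $m$:
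\begin{center}
\begin{tabular}{lccccccccc}
\toprule
&$Z$&$h$&$n$&$m$&$s$&$\cS$&$a$&$b$&$k=m-2a$\\
\midrule
interior&$\Omega$&$f$&$n_\Omega$&$d$&$\alpha$&$\cS_0$&$2$&$1+\gamma$&$d-4$\\
boundary&$\dOm$&$g$&$n_\partial$&$d-1$&$\beta$&$\cS_1$&$1/2$&$\gamma$&$d-2$\\
\bottomrule
\end{tabular}
\end{center}
The space $L^2(Z)$ carries the uniform probability measure. For $0<r\le1$, let $\vv(r)$ be $r^{-k}$, $\log(e/r)$ or $1$ according as $k>0$, $k=0$ or $k<0$. Put
\[
b_*=a\wedge b,\qquad r_0=n^{-1/(2s+m)},\qquad r_1=r_0\wedge n^{-1/(2(s+b_*)+k_+)},
\]
where $k_+=k\vee0$. When $k\ge0$, the second term gives the minimum. It follows that
\begin{equation}\label{eq:bw}
\vv(r_0)/n\asymp\rho_k(n,s+a),\qquad r_1^{2(s+b_*)}+\vv(r_1)/n\asymp\rho_k(n,s+b_*).
\end{equation}

\subsection{Known Theoretical Results}
We use the following facts from \cite[Chapter 8]{GT} and \cite{GW}. The constants are uniform over $\fL$.
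\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item The operator $\cS_0$ has a symmetric Green kernel $\Gamma\ge0$. If $d\ge3$, then $\Gamma(x,z)\le C|x-z|^{2-d}$. If $d\le3$, then $\sup_z\norm{\Gamma(\cdot,z)}\le C$.
\item Let $x\in\overline\Omega$ and $R\le\operatorname{diam}\Omega$. If $\cL v=0$ in $\Omega\cap B_R(x)$ and $v=0$ on $\dOm\cap B_R(x)$, then on $\Omega\cap B_{R/2}(x)$
\[
\sup|v|+R\sup|\nabla v|+R^{1+\gamma_*}[\nabla v]_{C^{\gamma_*}}\le CR^{-d/2}\norm v_{L^2(\Omega\cap B_R(x))}.
\]
\item Let $D$ be a fixed smooth bounded domain and $A_0$ a constant matrix with fixed ellipticity bounds. The solution $v\in H_0^1(D)$ of $\dv(A_0\nabla v)=\dv J+\phi$ satisfies $\norm v_{C^{1+\gamma_*}}\le C(\norm J_{C^{\gamma_*}}+\norm\phi_\infty)$.
\item If $A$ is Lipschitz, then $\norm{\cS_0\phi}_{H^2}\le C(1+\norm{\nabla A}_\infty)\norm\phi$, where $C$ depends only on $\Omega$ and the bounds for $A$, $A^{-1}$ and $V$. The linear dependence comes from applying the local $H^2$ estimate on balls of radius $c/(1+\norm{\nabla A}_\infty)$.
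\end{enumerate}
We also need a Bernstein inequality. It is stated for matrices in \cite{T} and extends to operators by finite-dimensional compression.
\begin{theorem}[{\cite{Mi}, \cite[Theorem 7.7.1]{T}}]\label{thm:bern}
Let $\Xi_i$ be independent centred self-adjoint Hilbert--Schmidt operators with $\norm{\Xi_i}\le L$ and $\sum_i\E\Xi_i^2\preceq W$. For $t\ge\norm W^{1/2}+L/3$,
\[
\PP\Bigl(\lambda_{\max}\Bigl(\sum_i\Xi_i\Bigr)>t\Bigr)\le\frac{4\tr W}{\norm W}\exp\Bigl(-\frac{t^2/2}{\norm W+Lt/3}\Bigr).
\]
\end{theorem}

\section{Solution Operators, Resonant Media and Priors}\label{sec:constr}

We first show that $\cS$ damps noise by $a$ derivatives and projection bias by $b_*$ derivatives. We then construct the media used in the lower bounds, and define the priors.

\subsection{Solution Operators}\label{sec:solop}
By Green's formula, $\cS_1$ has the Poisson kernel $P(x,y)=-\nu(y)\cdot A(y)\nabla_y\Gamma(x,y)$. The second bound below is sharper than the direct consequence of (E2). This avoids a logarithm at $\gamma=1/2$.

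\begin{lemma}\label{lem:poisson}
Let $x\in\Omega$, $y,y'\in\dOm$, $R=|x-y|$ and $|y-y'|\le cR$. Then
\[
|P(x,y)|\le\frac{C\delta(x)}{R^d},\qquad |P(x,y)-P(x,y')|\le\frac{C\delta(x)}{R^d}\Bigl(|y-y'|^{\gamma_*}+\frac{|y-y'|}R\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\phi$ be supported in $\Omega\cap B_{R/2}(y)$, and let $w=\cS_0\phi$. Hardy's inequality gives $\norm w_{L^2(\Omega\cap B_{2R}(y))}\le CR\norm{\nabla w}$. The energy identity then gives $\norm{\nabla w}\le CR\norm\phi$. Since $\cL w=0$ in $\Omega\cap B_{R/2}(x)$, (E2) yields
\[
|w(x)|\le C\delta(x)R^{1-d/2}\norm\phi .
\]
Here we integrate $\nabla w$ from the nearest boundary point if $\delta(x)<R/4$, and use the bound on $\sup|w|$ otherwise. By duality, $v=\Gamma(x,\cdot)$ satisfies $\norm v_{L^2(\Omega\cap B_{R/2}(y))}\le C\delta(x)R^{1-d/2}$. Applying (E2) to $v$ proves the first bound.

Now flatten the boundary at $y$, rescale lengths of order $R$ to one, and divide $v$ by $\delta(x)R^{1-d}$. We obtain a function $\tilde v$ on the half-ball $B_1^+$ that vanishes on the flat part and has $\norm{\tilde v}_{C^{1+\gamma_*}}\le C$. Freezing the coefficients at the origin gives
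\[
\dv(A_0\nabla\tilde v)=\dv(E\nabla\tilde v)+\tilde V\tilde v,\qquad \norm E_{C^{\gamma_*}}+\norm{\tilde V}_\infty\le CR^{\gamma_*}.
\]
Fix a smooth domain $D$ with $B^+_{1/2}\subset D\subset B_1^+$. Let $v_1\in H^1_0(D)$ solve the equation with the same right-hand side. By (E3), $\norm{v_1}_{C^{1+\gamma_*}}\le CR^{\gamma_*}$. The function $\tilde v-v_1$ is bounded, solves a homogeneous constant-coefficient equation in $B_{1/2}^+$ and vanishes on the flat part. Its second derivatives are therefore bounded on $B^+_{1/4}$, and there
\[
|\nabla\tilde v(z)-\nabla\tilde v(0)|\le C\bigl(R^{\gamma_*}|z|^{\gamma_*}+|z|\bigr).
\]
Undoing the change of variables proves the second bound, because $A$, $\nu$ and the derivative of the flattening map are bounded in $C^{\gamma_*}$.
\end{proof}

We have $\int_{\dOm}\delta(x)|x-y|^{-d}\dd S(y)\le C$ and $|P(x,y)|\le C|x-y|^{1-d}$. Schur's test shows that $\cS_1:L^2(\dOm)\to L^2(\Omega)$ is bounded uniformly over $\fL$. The same holds for $\cS_0$ by the energy estimate.

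Let $S(x,z)$ be the kernel of $\cS$ with respect to the uniform law on $Z$. Define the operator $\cT_r$ by the kernel
\[
T_r(x,z)=S(x,z)\mathbf 1\{|x-z|>r\}\quad(k\ge0),\qquad T_r=S\quad(k<0).
\]

\subsection{Piecewise Polynomial Approximation}
Fix a finite smooth triangulation of $\overline Z$, and subdivide the reference simplices regularly at mesh size $\asymp r$. Let $\mathcal V_r$ consist of the functions that are, on each cell, polynomials of degree at most $\lceil s\rceil$ in the reference coordinates. No continuity is imposed. Let $\pi_r$ be the orthogonal projection of $L^2(Z)$ onto $\mathcal V_r$.

Then $\dim\mathcal V_r\le Cr^{-m}$. By equivalence of norms on polynomials, the kernel $\pi_r(z,z')$ is bounded by $Cr^{-m}$, and it vanishes unless $z,z'$ lie in one cell. Taylor's theorem and the Bramble--Hilbert lemma now give, for $j=1,2$,
\begin{equation}\label{eq:proj}
\begin{gathered}
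\norm{\pi_rw}_\infty\le C\min\{\norm w_\infty,\,r^{-m/2}\norm w\},\\
\norm{w-\pi_rw}_\infty\le Cr^s\norm w_{C^s},\qquad \norm{w-\pi_rw}\le Cr^j\norm w_{H^j}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:smooth}
In either channel, for $\cL\in\fL$, $\norm h_{C^s}\le K$ and $0<r\le1$:
\begin{enumerate}[label=(\roman*)]
\item $\sup_z\norm{T_r(\cdot,z)}^2\le C\vv(r)$ and $\norm{\cS-\cT_r}^2\le Cr^m\vv(r)$;
\item $\tr(\cS\cK\cS^*)\lesssim\vv(r)$ whenever $0\preceq\cK\preceq I$ and $\tr\cK\lesssim r^{-m}$;
\item $\norm{\cS(h-\pi_rh)}\le Cr^{s+b_*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $k<0$ this is (E1). For $k\ge0$ both kernels satisfy $|S(x,z)|^2\le C|x-z|^{-d-k}$, which gives the first bound. The integrals of $|S-T_r|$ in $x$ and in $z$ are both $O(r^2)$ in the interior channel. They are $O(r)$ and $O(1)$ in the boundary channel. Schur's test gives $\norm{\cS-\cT_r}^2\le Cr^{2a}\le Cr^m\vv(r)$.

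(ii) We have $\norm{\cS\cK^{1/2}}_{\rm HS}^2\le2\norm{\cT_r}_{\rm HS}^2+2\norm{\cS-\cT_r}^2\tr\cK$. Apply (i).

(iii) In the boundary channel, orthogonality gives
\[
\cS_1(g-\pi_rg)(x)=\int_{\dOm}\bigl(P(x,\cdot)-\pi_rP(x,\cdot)\bigr)(g-\pi_rg)\dd S .
\]
On each cell, the first factor is bounded by a constant times the oscillation of $P(x,\cdot)$. If $\delta(x)\ge Cr$, Lemma~\ref{lem:poisson} bounds the integral by $Cr^\beta(r^{\gamma_*}+r/\delta(x))$. For every $x$, the left side is $O(r^\beta)$. Since $\int_\Omega(1\wedge r/\delta)^2\dd x\le Cr\le Cr^{2\gamma_*}$, the claim follows.

In the interior channel, extend $A$ by reflection across $\dOm$ and mollify at scale $cr$. The resulting $A_r$ has the same ellipticity bounds, and $\norm{A-A_r}_\infty\le Cr^\gamma$, $\norm{\nabla A_r}_\infty\le Cr^{\gamma-1}$. For $\norm\phi=1$, let $w=\cS_0\phi$, and let $w_r$ solve the same problem with $A_r$ in place of $A$. The energy estimate gives $\norm{w-w_r}_{H^1}\le Cr^\gamma$, and (E4) gives $\norm{w_r}_{H^2}\le Cr^{\gamma-1}$. By \eqref{eq:proj}, $\norm{w-\pi_rw}\le Cr^{1+\gamma}$. Hence
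\[
\int_\Omega\phi\,\cS_0(f-\pi_rf)=\int_\Omega(w-\pi_rw)(f-\pi_rf)\le Cr^{\alpha+1+\gamma}.\qedhere
\]
\end{proof}

\subsection{Resonant Media}\label{sec:media}
Fix a nonzero weight $0\le\omega\in C^\infty(\overline\Omega)$ and put $Q(u)=\int_\Omega\omega u$. Let $\cL^0=-\Delta+1$ and $\cL'=-2\Delta+1$. Let $w_0$ solve $\cL^0w_0=\omega$ with zero boundary values. Then $w_0$ is smooth, it is positive in $\Omega$, and by Hopf's lemma $\nabla w_0$ points strictly inward on $\dOm$.

In each channel, fix a smooth chart $\varphi$ from a neighbourhood of $U=[-1,2]^m$ into $Z$. In the interior channel, take $\varphi$ affine and such that $\nabla w_0\ne0$ on $\varphi(U)$. For $q$ supported in $U$, write
\[
[h,q]=\int_Uh(\varphi(z))\,q(z)\dd z .
\]
In the next two lemmas, $(F,G)\in L^2(\Omega)\times L^2(\dOm)$ is arbitrary, and $H$ stands for $F$ in the interior channel and for $G$ in the boundary channel. The first lemma says that a change of medium can add any small $C^b$ function to the sensitivity of $Q(u)$ to the data.

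\begin{lemma}\label{lem:medium}
There is $c>0$ such that every $q$ supported in $U$ with $\norm q_{C^b(\R^m)}\le c$ determines an operator $\cL^q\in\fL$ satisfying
\begin{equation}\label{eq:medium}
Q\bigl(\cS^{\cL^q}(F,G)\bigr)=Q\bigl(\cS^{\cL^0}(F,G)\bigr)+[H,q]\qquad\text{for all }(F,G).
\end{equation}
Its potential lies in $[\frac12,2]$, and its coefficients are smooth if $q$ is. In the boundary channel, $A$ is a scalar function times $I$.
\end{lemma}
\begin{proof}
By density we may assume that $F$ and $G$ are smooth, so that $u=\cS^{\cL^q}(F,G)\in H^1(\Omega)$. We shall arrange that
\begin{equation}\label{eq:weak}
\int_\Omega(\nabla u\cdot\nabla w_0+uw_0)=\int_\Omega Fw_0+[H,q].
\end{equation}
The left side equals $Q(u)+\int_{\dOm}G\,\partial_\nu w_0$. Subtracting the case $q=0$ then gives \eqref{eq:medium}.

\emph{Interior channel.} Put $\tilde q=|\det D\varphi|^{-1}q\circ\varphi^{-1}$, $w=w_0+\tilde q$, $p=\nabla w$ and $J=-\nabla\tilde q$. On $\varphi(U)$ define
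\[
A=I+\frac{J\otimes p+p\otimes J}{|p|^2}-\frac{(J\cdot p)\,p\otimes p}{|p|^4},\qquad V=\frac{w_0}w ,
\]
and elsewhere take $A=I$, $V=1$. For small $c$, both $w$ and $|p|$ are bounded below on $\varphi(U)$. We have $A\nabla w=p+J=\nabla w_0$ and $Vw=w_0$. Testing $\cL^qu=F$ against $w$ gives \eqref{eq:weak}.

\emph{Boundary channel.} Let $\Psi$ solve $\partial_t\Psi=\nabla w_0(\Psi)$ with $\Psi(z,0)=\varphi(z)$. For small $t_0$, it is a diffeomorphism onto its image for $z$ near $U$ and $0\le t\le t_0$. Let $\mathcal J=|\det D\Psi|$. Choose a smooth $\chi$ equal to $1$ near $0$ and to $0$ near $t_0$. Define $A=(1+\vartheta)I$ and $V$ by
\[
\vartheta\circ\Psi=\frac{q(z)\chi(t)}{\mathcal J},\qquad \bigl((V-1)w_0\bigr)\circ\Psi=\frac{q(z)\chi'(t)}{\mathcal J},
\]
with $\vartheta=0$ and $V=1$ elsewhere. The function $w_0$ is bounded below where $\chi'\neq0$. Since $\partial_t(u\circ\Psi)=(\nabla u\cdot\nabla w_0)\circ\Psi$,
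\[
\int_\Omega\bigl(\vartheta\,\nabla u\cdot\nabla w_0+(V-1)uw_0\bigr)=\int_U\int_0^{t_0}q\,\partial_t(\chi\,u\circ\Psi)\dd t\dd z=-[G,q].
\]
Testing $\cL^qu=F$ against $w_0$ gives \eqref{eq:weak}.

In both cases $\norm{A-I}_{C^\gamma}+\norm{V-1}_\infty\le C\norm q_{C^b}$, so $\cL^q\in\fL$ when $c$ is small.
\end{proof}

A split procedure might try to cancel boundary noise by a layer of sources. The next lemma shows that this cannot succeed for both $\cL^0$ and $\cL'$.

\begin{lemma}\label{lem:dual}
For smooth $q$ supported in $U$,
\[
|[H,q]|\le C\norm q_{H^a(\R^m)}\bigl(\norm{\cS^{\cL^0}(F,G)}+\norm{\cS^{\cL'}(F,G)}\bigr).
\]
If the other component of $(F,G)$ is zero, the last term may be omitted.
\end{lemma}
\begin{proof}
For $t=1,2$, let $u_t$ be the solution for the operator $-t\Delta+1$. For $w\in H^2(\Omega)\cap H^1_0(\Omega)$,
\[
\int_\Omega u_t(-t\Delta w+w)=\int_\Omega Fw-t\int_{\dOm}G\,\partial_\nu w .
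\]
These two equations bound each integral on the right by $C\norm w_{H^2}(\norm{u_1}+\norm{u_2})$. If one integral vanishes, the first equation suffices. In the interior channel, take $w=|\det D\varphi|^{-1}q\circ\varphi^{-1}$. In the boundary channel, let $\mathcal J_\varphi$ be the surface Jacobian. The trace theorem provides $w$ with $\partial_\nu w=(q/\mathcal J_\varphi)\circ\varphi^{-1}$ and $\norm w_{H^2}\le C\norm q_{H^{1/2}}$.
\end{proof}

\subsection{Gaussian Priors and the Pushforward Posterior}
Let $(p_j)$ be an orthonormal basis of $\mathcal V_r$. In each channel, we take as prior the law of
\begin{equation}\label{eq:prior}
z\longmapsto\sum_j\theta_jp_j(z)+\tau\int_\Omega T_r(x,z)\,\dot W(\mathrm dx),
\end{equation}
where the $\theta_j$ are independent standard normal variables and $\dot W$ is an independent white noise. The two channels receive independent priors, so the posterior of $(F,G)$ is a product. We push it forward by $\cS^\cL$. There are two choices of parameters:
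\[
\text{\emph{blind prior}: }\ r=r_1,\ \tau=0;\qquad\qquad\text{\emph{informed prior}: }\ r=r_0,\ \tau^2=\frac1{nr^m\vv(r)}.
\]
The blind prior gives a split procedure. The informed prior depends on $\cL$. Up to scaling and truncation of the kernel, its second term is the solution of $\cL w=\dot W$ in the interior channel, and the boundary flux of such a solution in the boundary channel.

\section{Main Results}\label{sec:main}

We begin with the statistical lemma behind the lower bounds for split procedures. Fix $0\le\psi\in C_c^\infty((0,1)^m)$ with $\int\psi^2=1$. When $1/r$ is an integer, divide $[0,1]^m$ into $N=r^{-m}$ cubes with lower corners $z_j$, and put
\[
\psi_j=\psi\bigl((\cdot-z_j)/r\bigr),\qquad \psi_\xi=\sum_j\xi_j\psi_j\quad(\xi\in\{\pm1\}^N),\qquad |e|_r^2=N\sum_j[e,\psi_j]^2 .
\]
We also regard $\psi_j$ and $\psi_\xi$ as functions on $Z$, through $\varphi$ and extension by zero. For fixed $t$ we have $\norm{\psi_\xi}_{C^t}\le Cr^{-t}$. The quantity $|e|_r$ is the supremum of $[e,q]$ over $q\in\operatorname{span}(\psi_j)$ with $\norm q=1$. In particular $|e|_r\le C\norm e$. Each such $q$ satisfies $\norm q_{H^a}\le Cr^{-a}$, by scaling and interpolation.

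\begin{lemma}\label{lem:info}
Let $\xi$ be uniform on $\{\pm1\}^N$ and let $0<t\le B$. Suppose that the truth in one channel is $h=h_0+t\psi_\xi$, where $h_0$ and the truth in the other channel are fixed. For every randomized estimator $\hat h$, the error $e=\hat h-h$ satisfies
\[
\PP\bigl(|[e,\psi_\xi]|\le t/2,\ |e|_r\le B\bigr)\le CB^2r^m(n+t^{-2}).
\]
\end{lemma}
\begin{proof}
Put $\hat\theta_j=N[\hat h-h_0,\psi_j]$, so that $N[e,\psi_j]=\hat\theta_j-t\xi_j$. The event in question is contained in
\[
\mathcal A=\bigl\{\hat\theta\cdot\xi\ge Nt/2,\ \ |\hat\theta|^2\le4NB^2\bigr\}.
\]
Let $\PP_0$ be the joint law of $\xi$, the data and $\hat h$ when the data are generated from $h_0$. Under $\PP_0$, the vectors $\xi$ and $\hat\theta$ are independent. Hoeffding's inequality gives $\PP_0(\mathcal A)\le\exp(-Nt^2/(32B^2))$. Moreover $\operatorname{KL}(\PP\,\|\,\PP_0)=\frac n2\E\norm{t\psi_\xi}^2\le Cnt^2$. The claim follows from the data-processing inequality in the form
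\[
\PP(\mathcal A)\log\frac1{\PP_0(\mathcal A)}\le\operatorname{KL}(\PP\,\|\,\PP_0)+\log2 .\qedhere
\]
\end{proof}

\begin{theorem}[The price of splitting]\label{thm:main}
For all $\alpha,\beta>0$ and $\gamma\in(0,1]$, the estimates \eqref{eq:opt} and \eqref{eq:split} hold uniformly in $n_\Omega,n_\partial\ge2$. They remain true if $\fL$ is restricted to operators with $C^\infty$ coefficients and $V\ge1/2$.
\end{theorem}
\begin{proof}
We must show that each channel contributes $\rho_k(n,s+a)$ to $\Ropt$ and $\rho_k(n,s+b_*)$ to $\Rsp$. The upper bounds for the two channels add. For the lower bounds, we set the truth in the other channel to zero.

\emph{Step 1: upper bounds.} The estimator $\hat h_r=n^{-1}\sum_iy_i\,\pi_r(\cdot,Z_i)$ does not involve $\cL$ and has mean $\pi_rh$. For any bounded operator $\cB$, the total variance of $\cB\hat h_r$ is at most $(K^2+1)\tr(\cB\pi_r\cB^*)/n$. By \eqref{eq:proj} and Lemma~\ref{lem:smooth},
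\begin{equation}\label{eq:upper}
\E\norm{\hat h_r-h}^2\lesssim r^{2s}+\frac{r^{-m}}n,\qquad \E\norm{\cS(\hat h_r-h)}^2\lesssim r^{2(s+b_*)}+\frac{\vv(r)}n .
\end{equation}
With $r=r_1$, \eqref{eq:bw} gives the upper bound in \eqref{eq:split}. If $\cL$ may be used, take $r=r_0$ and estimate $\cS h$ by
\[
(\cS-\cT_r)\hat h_r+\frac1n\sum_iy_i\,T_r(\cdot,Z_i).
\]
The second term is unbiased for $\cT_rh$. By Lemma~\ref{lem:smooth}(i), the risk is at most $Cr^m\vv(r)r^{2s}+C\vv(r)/n\lesssim\vv(r_0)/n$. This gives the upper bound in \eqref{eq:opt}.

\emph{Step 2: the lower bound for $\Ropt$.} Take $\cL=\cL^0$, $1/r=\lceil1/r_0\rceil$ and $h=c_0r^s\psi_\xi$, with $\xi$ uniform. Here and below, $c_0\le1$ is small enough that the truth lies in $\cH$. The $\psi_j$ have disjoint supports, so the likelihood factorizes and the $\xi_j$ are independent given the data. The Bayes risk for $\cS h$ is therefore
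\[
c_0^2r^{2s}\sum_j\norm{\cS\psi_j}^2\,\E\operatorname{Var}(\xi_j\mid\text{data}).
\]
Changing one sign changes the law of the data by at most $Cnr^{2s+m}\le C$ in Kullback--Leibler divergence. The Bayes error for testing $\xi_j$, and hence the expected posterior variance, is thus at least $c$. Apply Lemma~\ref{lem:dual} to test functions multiplied by a fixed cutoff that is supported in $U$ and equals one on $[0,1]^m$. Since $\int\psi>0$, we get
\[
\norm{\cS\psi_j}^2\gtrsim\norm{\psi_j}^2_{H^{-a}(\R^m)}\gtrsim r^{2m}\int_{|\zeta|\le c/r}(1+|\zeta|^2)^{-a}\dd\zeta\gtrsim r^{2m}\vv(r).
\]
The Bayes risk is at least $cr^{2s+m}\vv(r)\asymp\rho_k(n,s+a)$.

\emph{Step 3: the lower bound for $\Rsp$.} Since $\Rsp\ge\Ropt$, only the case $k>0$, $b<a$ remains. Fix a split procedure. Use the same random signs for the truth and for the medium:
\[
h=t\psi_\xi,\qquad t=c_0r^s,\qquad q=c_0r^b\psi_\xi .
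\]
We take $c_0$ small enough for Lemma~\ref{lem:medium}. Let $e$ be the error of the procedure in this channel. Let $D$ be the largest value of $\norm{\cS^\cL(F-f,G-g)}$ over $\cL\in\{\cL^0,\cL',\cL^q\}$. The same output $(F,G)$ serves all three operators, so $\E D^2$ is at most three times the worst-case risk. Lemmas~\ref{lem:medium} and~\ref{lem:dual}, applied to $(F-f,G-g)$, give
\begin{equation}\label{eq:two}
|[e,\psi_\xi]|\le Cr^{-b}D,\qquad |e|_r\le Cr^{-a}D .
\end{equation}
For small $c_1$, the event $D\le c_1r^{s+b}$ therefore implies the event of Lemma~\ref{lem:info} with $B=r^{s+b-a}\ge t$. Hence
\[
\PP(D\le c_1r^{s+b})\le C\bigl(nr^{2(s+b)+k}+r^{2b+k}\bigr).
\]
Choose $1/r=\lceil C_1n^{1/(2(s+b)+k)}\rceil$, with $C_1$ so large that the right side is at most $1/2$. Then $\E D^2\gtrsim r^{2(s+b)}\asymp\rho_k(n,s+b)$. All operators used in Steps 2 and 3 are smooth and have $V\ge1/2$.
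\end{proof}

\begin{corollary}[Regularity thresholds]\label{cor:thr}
The ratio $\Rsp/\Ropt$ is bounded over all sample sizes if and only if $d=2$, or $d\in\{3,4\}$ and $\gamma\ge1/2$, or $d\ge5$ and $\gamma=1$.
\end{corollary}
\begin{proof}
The rates $\rho_k(n,s+b_*)$ and $\rho_k(n,s+a)$ coincide unless $k>0$ and $b<a$. In that case their ratio is a positive power of $n$, and we let the other sample size tend to infinity.
\end{proof}

When $k>0$ and $b<a$, the optimal split estimator has $r_1\ll r_0$, so it is suboptimal in the physics-informed loss. This conflict cannot be avoided. Write
\[
\RE=n_\Omega^{-2\alpha/(2\alpha+d)}+n_\partial^{-2\beta/(2\beta+d-1)}
\]
for the minimax rate of $\cE$; compare \cite[Theorem 3.5]{ZL}. Define $\Rsp(\eta)$ like $\Rsp$, with the infimum restricted to procedures satisfying $\sup_\cH\E\,\cE(F,G)\le\eta^2$.

\begin{theorem}[Trade-off between the two losses]\label{thm:trade}
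There is $C_0\ge1$ such that, whenever $C_0\RE\le\eta^2\le1$,
\[
\Rsp(\eta)\asymp\Rsp+(n_\Omega\eta^2)^{-2(\alpha+1+\gamma)/d}+(n_\partial\eta^2)^{-2(\beta+\gamma_*)/(d-1)} .
\]
\end{theorem}
\begin{proof}
In each channel put $\bar r=(n\eta^2)^{-1/m}\le r_0$. The additional term is $\bar r^{2(s+b_*)}$. A large $C_0$ forces both sample sizes to be large.

For the upper bound, use $\hat h_r$ with $r=r_1\vee C_2\bar r$, where $C_2\ge1$. By \eqref{eq:upper}, the physics-informed risk is at most $C\sum(C_2^{2s}/C_0+C_2^{-m})\eta^2$, summed over the channels. This is below $\eta^2$ if first $C_2$ and then $C_0$ are large. The second estimate in \eqref{eq:upper} gives the claimed risk.

For the lower bound, $\bar r^{2(s+b_*)}\lesssim\rho_k(n,s+a)$ if $b\ge a$ or if $\bar r^{2(s+b)}\le1/n$. Theorem~\ref{thm:main} covers these cases. Otherwise $b_*=b$ and $\bar r^{-2s}\le n^{s/(s+b)}$. Use the construction of Step 3 with $1/r=\lceil C_3/\bar r\rceil$. By Markov's inequality, $|e|_r\le B:=C\eta$ with probability at least $3/4$. Also $B\ge t$, since $r^s\le r_0^s\le\eta$. Lemma~\ref{lem:info} and the first bound in \eqref{eq:two} give
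\[
\PP(D\le c_1r^{s+b})\le\tfrac14+CC_3^{-m}\bigl(1+C_3^{2s}n^{-b/(s+b)}\bigr).
\]
This is at most $1/2$ if first $C_3$ and then $C_0$ are large. Thus $\E D^2\gtrsim\bar r^{2(s+b)}$.
\end{proof}

In the preceding proofs, the unfavourable medium changes with the sample size. Next we fix the medium and the truth. We assume only contraction in probability at each truth, which is the form of the guarantee in \cite{O}.

\begin{theorem}[A fixed medium]\label{thm:fixed}
Let $n_\partial=n\to\infty$, and let $n_\Omega$ be any function of $n$. Let $(F_n,G_n)$ be split procedures such that, for some $\kappa\ge0$ and every $(f,g)\in\cH$,
\begin{equation}\label{eq:hyp}
\PP\bigl(\norm{G_n-g}>n^{-\beta/(2\beta+d-1)}(\log n)^\kappa\bigr)\to0 .
\end{equation}
For every weight $\omega$ as in Section~\ref{sec:media}, there are $\kappa'<\infty$, a truth $(0,g)\in\cH$ and an operator $\cL\in\fL$ with scalar $A$ such that $u_n=\cS^\cL(F_n,G_n)$ satisfies
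\[
\limsup_{n\to\infty}\PP\Bigl(|Q(u_n)-Q(u^*)|>n^{-(\beta+\gamma)/(2\beta+d-1)}(\log n)^{-\kappa'}\Bigr)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
Work in the boundary channel. For $l\ge1$ put $n_l=2^l$ and $1/\varrho_l=\lceil l^{2\kappa+1}n_l^{1/(2\beta+m)}\rceil$. Let $\psi^{(l)}$ be the function $\psi_\xi$ at scale $\varrho_l$, with independent uniform signs at all levels. Let $\sigma_l$ be further independent uniform signs. Set
\[
g=\sum_lt_l\psi^{(l)},\qquad t_l=c_0l^{-2}\varrho_l^\beta,\qquad q=c_0\sum_l\sigma_ll^{-2}\varrho_l^\gamma\psi^{(l)} .
\]
The series converge absolutely in $C^\beta$ and $C^\gamma$. For small $c_0$ we have $(0,g)\in\cH$ and $\cL^q\in\fL$.

For now, let $\PP$ also average over the signs. Put $e_l=G_{n_l}-g$ and $B_l=Cn_l^{-\beta/(2\beta+m)}l^\kappa\ge t_l$. By \eqref{eq:hyp} and dominated convergence, $\PP(|e_l|_{\varrho_l}\le B_l)\to1$. Apply Lemma~\ref{lem:info} conditionally on all levels other than $l$. Since $t_l^{-2}=o(n_l)$ and $B_l^2\varrho_l^mn_l\le C/l$, we obtain
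\[
\PP\bigl(|[e_l,\psi^{(l)}]|>t_l/2\bigr)\to1 .
\]
The sign $\sigma_l$ is independent of the other signs, the data and the output of the procedure. By \eqref{eq:medium}, reversing it changes $Q(u_{n_l})-Q(u^*)$ by $\pm2c_0l^{-2}\varrho_l^\gamma[e_l,\psi^{(l)}]$. For at least one of its two values, the absolute error is at least half the size of this change. Consequently,
\[
\liminf_{l\to\infty}\PP\bigl(|Q(u_{n_l})-Q(u^*)|>\tfrac12c_0^2l^{-4}\varrho_l^{\beta+\gamma}\bigr)\ge\tfrac12 .
\]
By the reverse Fatou lemma, there is a realization of all the signs for which the conditional probabilities have limit superior at least $1/2$. Any $\kappa'>4+(2\kappa+1)(\beta+\gamma)$ completes the proof.
\end{proof}

\begin{remark}[The BNN posterior]
Under the assumptions of \cite[Theorem 4.2]{O}, the boundary step of its proof establishes \eqref{eq:hyp} for a draw from the BNN posterior. On the other hand, $Q(u^*)$ is a bounded linear functional of $(f,g)$. If $\cL$ is used, weighted sample means estimate it with error $O_\PP(n_\Omega^{-1/2}+n_\partial^{-1/2})$. For $n_\Omega\ge n_\partial$, Theorem~\ref{thm:fixed} shows that the BNN posterior misses this rate by a power whenever $\gamma<(d-1)/2$. This includes Lipschitz coefficients when $d\ge4$. Moreover, $|Q(u)|\le\norm\omega\norm u$. So if $\gamma<1/2$ and $n_\Omega$ grows fast enough, that posterior also misses the optimal $L^2(\Omega)$ rate by a power, in every dimension $d\ge2$.
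\end{remark}

We now show that both rates of Theorem~\ref{thm:main} are posterior contraction rates. For $\alpha=\beta-2$, the hypothesis below holds whenever $\beta\ge4$.

\begin{theorem}[Optimal posteriors]\label{thm:post}
Assume that $\alpha\ge2\wedge\frac d2$ and $\beta\ge\frac12$. Let $(F,G)$ be a posterior draw under \eqref{eq:prior}, and let $u=\cS^\cL(F,G)$. As $n_\Omega\wedge n_\partial\to\infty$, uniformly over $\fL$ and $\cH$:
\begin{enumerate}[label=(\alph*)]
\item under the blind prior, $\norm{u-u^*}^2=O_\PP(\Rsp)$;
\item under the informed prior, $\norm{u-u^*}^2=O_\PP(\Ropt)$ and $\cE(F,G)=O_\PP(\RE)$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat one channel. The hypothesis reads $s\ge a\wedge\frac m2$. For both priors it implies
\begin{equation}\label{eq:cond}
r^{2s-m}\le\vv(r),\qquad r^{-m}/n\le n^{-c},\qquad \tau^2\vv(r)\le r^{-m}/n .
\end{equation}
Let $\mathbb H=\R^{\dim\mathcal V_r}\oplus L^2(\Omega)$, with norm $|\cdot|$, and let $\Phi(z)=((p_j(z))_j,\tau T_r(\cdot,z))\in\mathbb H$. Write $\Phi_i=\Phi(Z_i)$. Define the Hilbert--Schmidt operator $\cU:\mathbb H\to L^2(Z)$ by $\cU\theta=\langle\theta,\Phi(\cdot)\rangle$, and put
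\[
\cC=\cU\cU^*=\pi_r+\tau^2\cT_r^*\cT_r,\qquad \cM=I+n\,\cU^*\cU,\qquad \widehat\cM=I+\sum_i\Phi_i\otimes\Phi_i .
\]
By Gaussian conjugacy, a posterior draw $\tilde h$ has covariance $\cU\widehat\cM^{-1}\cU^*$ and mean $\cU\bar\theta$, where $\bar\theta=\widehat\cM^{-1}\sum_iy_i\Phi_i$.

\emph{Step 1: the random design.} For $\theta\in\mathbb H$ with second component $\phi$, let $w=\tau\cT_r^*\phi$. Lemma~\ref{lem:smooth}(i) and \eqref{eq:cond} give $\norm w_\infty^2\le Cr^{-m}|\theta|^2/n$. Since $\cU\theta=\pi_r\cU\theta+(w-\pi_rw)$, \eqref{eq:proj} yields
\[
\norm{\cU\theta}_\infty^2\le Cr^{-m}\bigl(\norm{\cU\theta}^2+|\theta|^2/n\bigr)=\varkappa\,\langle\theta,\cM\theta\rangle,\qquad \varkappa:=Cr^{-m}/n .
\]
Equivalently, $|\cM^{-1/2}\Phi(z)|^2\le\varkappa$ for all $z$. Let $\Theta_i=\cM^{-1/2}\Phi_i\otimes\cM^{-1/2}\Phi_i$. The operator $\sum_i\E\Theta_i=I-\cM^{-1}$ has trace at most $n\varkappa$. Its norm lies in $[\frac12,1]$, because $\norm{\cU}\ge1$. Apply Theorem~\ref{thm:bern} with $\Xi_i=\E\Theta_i-\Theta_i$, $L=\varkappa$, $W=\varkappa(I-\cM^{-1})$ and $t=1/2$. It shows that the event $\mathcal G=\{\widehat\cM\succeq\cM/2\}$ satisfies
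\[
\PP(\mathcal G^c)\le Cn\varkappa\,e^{-c/\varkappa}\to0 .
\]

\emph{Step 2: the stochastic error.} Put $\cK=n\,\cU\cM^{-1}\cU^*=n\cC(I+n\cC)^{-1}$. Then $0\preceq\cK\preceq I$ and $\tr\cK\le n\varkappa$. Let $\theta^\circ=n\cM^{-1}\cU^*h$ and $e=h-\cU\theta^\circ=(I+n\cC)^{-1}h$. Since $\theta^\circ=n\,\cU^*e$,
\[
\bar\theta-\theta^\circ=\widehat\cM^{-1}\sum_i\varepsilon_i\Phi_i+\widehat\cM^{-1}\zeta,\qquad \zeta=\sum_i\bigl(e(Z_i)\Phi_i-\cU^*e\bigr).
\]
Given the design, the first term has covariance at most $\widehat\cM^{-1}$. On $\mathcal G$, its image under $\cU$ and the posterior fluctuation therefore both have covariance at most $2\cK/n$. The summands of $\zeta$ are independent and centred, so $\E|\cM^{-1/2}\zeta|^2\le n\varkappa\norm e^2$. On $\mathcal G$ we also have $\norm{\cU\widehat\cM^{-1}\cM^{1/2}}\le2n^{-1/2}$. For every bounded operator $\cB$, it follows that
\begin{equation}\label{eq:ridge}
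\E\bigl[\mathbf 1_{\mathcal G}\norm{\cB(\tilde h-h)}^2\bigr]\lesssim\norm{\cB e}^2+\frac{\tr(\cB\cK\cB^*)}n+\norm\cB^2\varkappa\norm e^2 .
\end{equation}

\emph{Step 3: the bias.} Pairing $(I+n\cC)e=h$ with $e$ gives
\[
\norm e^2+n\norm{\pi_re}^2+n\tau^2\norm{\cT_re}^2\le\norm e\,\norm{h-\pi_rh}+\norm{\pi_re}\,\norm h .
\]
By Young's inequality,
\begin{equation}\label{eq:bias}
\norm e^2+n\tau^2\norm{\cT_re}^2\lesssim r^{2s}+1/n .
\end{equation}
Take $\cB=\cS$ in \eqref{eq:ridge}. The last two terms are $O(\vv(r)/n)$, by Lemma~\ref{lem:smooth}(ii), \eqref{eq:bias} and \eqref{eq:cond}.

For the blind prior, $e=(h-\pi_rh)+\pi_rh/(n+1)$. Lemma~\ref{lem:smooth}(iii) gives $\norm{\cS e}\lesssim r^{s+b_*}+1/n$. Part (a) follows from \eqref{eq:bw} and Markov's inequality.

For the informed prior, $1/n=r^{2s+m}$ and $1/(n\tau^2)=r^m\vv(r)$. By \eqref{eq:bias} and Lemma~\ref{lem:smooth}(i),
\[
\norm{\cS e}^2\le2\norm{\cT_re}^2+2\norm{\cS-\cT_r}^2\norm e^2\lesssim r^m\vv(r)\,r^{2s}=\vv(r)/n .
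\]
This proves the first claim in (b). With $\cB=I$, the right side of \eqref{eq:ridge} is $O(r^{2s})$, which proves the second.
\end{proof}

The informed posterior still treats the two samples independently. The price in Theorem~\ref{thm:main} therefore comes entirely from ignoring the operator.

\begin{corollary}[Boundary sampling budget]\label{cor:budget}
For $d=2$, the boundary term in \eqref{eq:opt} or \eqref{eq:split} is of at most the order of the interior term exactly when $n_\partial\gtrsim n_\Omega\log n_\Omega$. For $d=3$, the corresponding conditions are
\[
n_\partial\gtrsim n_\Omega^{1+1/(2\beta+1)}\quad\text{for }\Ropt,\qquad n_\partial\gtrsim n_\Omega^{1+1/(2\beta+2\gamma_*)}\quad\text{for }\Rsp .
\]
\end{corollary}
\begin{proof}
For $d\le3$ the interior term is $1/n_\Omega$. Solve $\rho_{d-2}(n_\partial,t)\lesssim1/n_\Omega$ with $t=\beta+\frac12$ and with $t=\beta+\gamma_*$.
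\end{proof}

For the physics-informed loss, the corresponding exponent in \cite[Corollary 4.6]{O} is smaller than one. A boundary budget chosen for that loss thus leaves the solution error dominated by the boundary.

\section{Rates in Two and Three Dimensions}\label{sec:table}

Table~\ref{tab} lists the squared $L^2(\Omega)$ errors given by Theorems~\ref{thm:main} and~\ref{thm:trade} when the boundary sample is the limiting one. In the plane, a split procedure can be optimal for either loss, but not for both. In three dimensions it cannot be optimal for the solution at all. The gaps are polynomial, and their exponents decrease as $\beta$ grows.

\begin{table}[ht]
\centering
\caption{Worst-case squared error for $\gamma<1/2$, $n=n_\partial$ and $n_\Omega$ sufficiently large.}\label{tab}
\vspace{.5em}
\begin{tabular}{lcc}
\toprule
&$d=2$&$d=3$\\
\midrule
Bound deduced from $\cE$ by stability&$n^{-2\beta/(2\beta+1)}$&$n^{-2\beta/(2\beta+2)}$\\
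Best split procedure that is optimal for $\cE$&$n^{-(2\beta+2\gamma)/(2\beta+1)}$&$n^{-(2\beta+2\gamma)/(2\beta+2)}$\\
Best split procedure&$n^{-1}\log n$&$n^{-(2\beta+2\gamma)/(2\beta+2\gamma+1)}$\\
Best estimator using $\cL$&$n^{-1}\log n$&$n^{-(2\beta+1)/(2\beta+2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}\label{sec:concl}

We have determined when the data of an elliptic problem can be learned once and reused for every medium at no cost in the $L^2$ rate. A uniform Lipschitz bound on the coefficients always suffices, which supports the strategy of \cite{O} in the smooth setting for which it was proposed. Below the thresholds of Corollary~\ref{cor:thr}, no choice of prior or architecture avoids a polynomial loss unless the regression step uses the operator.

Several limitations remain. Our priors use the smoothness indices and the noise level, and Theorem~\ref{thm:post} needs more smoothness than the minimax results. The interior lower bound uses anisotropic media, whereas scalar conductivities suffice at the boundary. We have not decided whether the particular BNN posterior of \cite{O} attains \eqref{eq:opt} for a fixed smooth operator. Finally, for bounded measurable coefficients the Poisson kernel need not exist \cite{CFK,MM}. Our upper bounds do not apply there, and we leave both risks open in that case.

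\begin{thebibliography}{99}\small
\bibitem{BR} P.~J. Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053, 2003.
\bibitem{BDPS} A.~Bonito, R.~DeVore, G.~Petrova and J.~W. Siegel. Convergence and error control of consistent PINNs for elliptic PDEs. arXiv:2406.09217, 2024.
\bibitem{CFK} L.~Caffarelli, E.~Fabes and C.~Kenig. Completely singular elliptic-harmonic measures. \emph{Indiana Univ. Math. J.} 30, 1981.
\bibitem{DS} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 2023.
\bibitem{D} N.~Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GM} L.~Goldstein and K.~Messer. Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1306--1328, 1992.
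\bibitem{GW} M.~Gr\"uter and K.-O. Widman. The Green function for uniformly elliptic equations. \emph{Manuscripta Math.} 37, 1982.
\bibitem{H} S.~Heinrich. Monte Carlo approximation of weakly singular integral operators. \emph{J. Complexity} 22, 2006.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14, 2014.
\bibitem{Lu} Y.~Lu, H.~Chen, J.~Lu, L.~Ying and J.~Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. \emph{ICLR}, 2022.
\bibitem{Mi} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{MM} L.~Modica and S.~Mortola. Construction of a singular elliptic-harmonic measure. \emph{Manuscripta Math.} 33, 1980.
\bibitem{O} E.~E. Oguadimma. Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680, 2026.
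\bibitem{Ow} H.~Owhadi. Bayesian numerical homogenization. \emph{Multiscale Model. Simul.} 13, 2015.
\bibitem{RV} K.~Ray and A.~van der Vaart. Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2020.
\bibitem{RZ} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{T} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{ZL} Y.~Zhao and Y.~Lu. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. \emph{ICML}, 2026. arXiv:2605.08672.
\end{thebibliography}

\end{document}
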